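# How Sparse Can Sharpness-Aware Minimization Be? A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse SAM perturbs only some of a network's parameters, yet often trains as well as Sharpness-Aware Minimization (SAM). We determine how many parameters must be perturbed to reproduce the SAM update. Consider smooth, possibly nonconvex losses in $d$ parameters whose Hessians have effective rank at most $r$. To recover SAM's correction to the gradient up to a fraction $\varepsilon$ of its largest possible size,

$$
\Theta\left(\min\left\{d,\ \frac1\varepsilon\sqrt{\frac{rd}{\log(e+\varepsilon^2d/r)}}\right\}\right)
$$

perturbed parameters are necessary and sufficient, at every radius. We also determine the optimal number for each individual gradient, up to absolute constants in the count and the accuracy. A rescaled random mask attains it without computing a Hessian. The lower bound holds even for perturbations that know the whole loss and have arbitrary norm. For convex losses the same worst-case law holds with $\sqrt\varepsilon$ in place of $\varepsilon$. Below the square-root threshold, there is a loss on which SAM reaches a flat region while every sparse ascent rule stays sharp forever.

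## 1 Introduction

SAM [7] seeks flat minima by evaluating each training gradient at adversarially perturbed weights. Mi et al. [12] found that much of this perturbation can be removed. Their Sparse SAM (SSAM) multiplies it by a binary mask, chosen by Fisher information or by dynamic sparse training. SSAM is competitive with SAM at 50% sparsity, and in several experiments at much higher sparsity.

Their motivation is that few directions of a loss landscape are sharp [10]. Their convergence theorem does not say how large the mask should be, since it lets the radius decay to zero and holds even for the empty mask. This leaves a quantitative question open:

<p align="center"><i>If a loss has about r sharp directions, how many of its d parameters must be perturbed to obtain the SAM update?</i></p>

The natural guess is about $r$. It is correct for quadratic losses, and for analytic losses whose remaining directions are exactly flat. For general smooth losses, the standard sparsification bound asks for nearly all $d$ parameters.

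We show that the answer is the geometric mean $\sqrt{rd}$, divided by the square root of a logarithm. A sparse perturbation must make large moves in the few coordinates that it uses. The sharp directions can rotate during these moves and align with those coordinates. The square-root law measures the cost of this rotation.

There are three contributions.

- **An upper bound.** The effect of an unbiased random mask on the loss and its gradient is controlled by its largest single coordinate, with no dependence on $d$ (Theorem 1). This covers the hardware-supported 2:4 pattern, and needs neither convexity nor third derivatives.
- **Matching lower bounds.** We determine the optimal number of perturbed parameters for every gradient (Theorem 2). We obtain the worst-case laws for nonconvex and convex losses, including their logarithms (Theorem 3).
- **Consequences for training.** Above the threshold, sparse training follows the SAM trajectory over bounded time (Theorem 4). Below it, SAM's flattening effect can be lost entirely (Theorem 5).

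## 2 Related Work

**SAM with partial perturbations.** ESAM [6] already uses a uniform Bernoulli mask with inverse-probability scaling. Mi et al. [13] extend SSAM to structured and $N{:}M$ masks. Other methods perturb only normalization layers [15] or selected layers [3], and Han et al. [8] probe which properties of the perturbation matter. Wen et al. [20] identify the sharpness that dense SAM reduces. We know of no earlier matching bounds on the number of parameters needed to reproduce its update.

**Random sparsification.** Keeping coordinates with magnitude-dependent probabilities and rescaling them is a standard device [19], with an $N{:}M$ version in [4]. These methods, and the sparsified objectives of [5], are analyzed through second moments. For a vector with equal entries, that analysis needs $d/(1+\varepsilon^2)$ coordinates. Better bounds are available when one fixed matrix dominates all Hessians [17], or for a loss linearized at one point, as in the rounding method of [2]. For convex losses, [18] gives a value error of order $\beta\|u\|_1^2/k$ for a $k$-sparse approximation of $u$, where $\beta$ is the $\ell_1$-smoothness constant. Our sampler is of the same kind as that of [19]. Its probabilities, its analysis and its optimality are new.

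**Effective rank and analytic tools.** Our curvature assumption bounds the effective dimension $\mathrm{ED}_1$ of Yue et al. [21]. The proofs borrow Stein kernels (see [11]), the Moreau envelope [14], the variational formula for a top-$k$ sum [16], and recursive regularization [1]. Proposition 1 is a consequence of the classical geometry of degenerate gradient maps [9]. Everything we use is proved below.

## 3 Rethinking the Sparsity of the Perturbation

### 3.1 Preliminary

Let $f\in C^2(\mathbb R^d)$ be the loss on the current batch, and fix a radius $\rho>0$. At weights $w$ with $\nabla f(w)\ne0$, SAM computes

$$
g=\frac{\nabla f(w)}{\|\nabla f(w)\|},\qquad u=\rho g,\qquad w\leftarrow w-\eta\nabla f(w+u).
$$

A sparse method replaces $u$ by a vector $v$ with few nonzero entries. SSAM takes $v=m\odot u$ with $m\in\{0,1\}^d$. We measure the difference between the updates by

$$
\operatorname{err}(v)=\|\nabla f(w+v)-\nabla f(w+u)\|.
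$$

If $f$ is $L$-smooth, plain SGD ($v=0$) has error at most $L\rho$. We therefore ask for error at most $\varepsilon L\rho$ with $\varepsilon<1$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\|v\|_0$ for the number of nonzero entries. A vector is $k$-sparse if $\|v\|_0\le k$. The symbol $\asymp$ means equality up to absolute constant factors. The *uniform direction* is $\bar g=(1,\dots,1)/\sqrt d$.

### 3.2 Rethinking the mask

**Do few sharp directions mean few perturbed parameters?** They do when the other directions are exactly flat.

**Proposition 1.** *Let $f$ be real analytic. Suppose its Hessian has rank at most $r$ everywhere and rank $r$ at $w+u$. Then some $r$-sparse $v$ has $\operatorname{err}(v)=0$.*

They also do when the Hessian is a constant matrix $H$ with $\|H\|\le L$ and $\|H\|_*\le rL$. Keep coordinate $i$ independently with probability $p_i=\min\{1,kg_i^2\}$ and divide it by $p_i$. Then

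$$
\mathbb E\operatorname{err}(v)^2=\sum_{i:\,g_i\neq0}(H^2)_{ii}\,u_i^2\,(1/p_i-1)\le rL^2\rho^2/k.
$$

Neither bound involves $d$. Theorem 3 shows that this does not extend to general losses of small effective rank.

**Is it enough to select the most important coordinates?** To reproduce SAM from first-order information, both rescaling and randomness are needed.

**Proposition 2.** *Consider the single-sample losses $f_s(x)=\langle\bar g,x\rangle+\frac L2\langle s,x\rangle^2$, $s\in\{\pm d^{-1/2}\}^d$, at $w=0$. Each of the following rules has error at least $(1-k/d)L\rho$ on one of them:*

1. *any rule $v=m\odot u$, where $m$ has at most $k$ ones;*
2. *any deterministic rule that computes a $k$-sparse $v$ from the gradient, the empirical Fisher information and the Hessian diagonal at $w$.*

## 4 Methodology

### 4.1 Rescaled Sparse SAM

We use a random mask and compensate for the omitted coordinates by rescaling.

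> **Algorithm 1: one step of Rescaled Sparse SAM**
>
> 1. Compute the SAM direction $g$ and set $u=\rho g$.
> 2. Obtain a mask $m$, with $p_i=\mathbb P(m_i=1)$, by Option I or Option II.
> 3. Set $v_i=u_i/p_i$ where $m_i=1$, and $v_i=0$ elsewhere.
> 4. Update $w\leftarrow w-\eta\nabla f(w+v)$.

If the gradient is zero, we take $u=v=0$.

### 4.2 Option I: the gradient-based mask

Let $\varphi:[0,1]\to[0,1]$ be the inverse of $p\mapsto p\sqrt{\log(e/p)}$, and put $\varphi(t)=1$ for $t>1$. Given $r\in[1,d]$ and $\varepsilon\in(0,1)$, set $a_i=|g_i|/\varepsilon$. Define $K=K(g,\varepsilon)$ as the positive solution of

$$
K=\sum_{i=1}^d\min\{\varphi(\sqrt r\,a_i),\ Ka_i^2\}. \tag{1}
$$

The solution exists and is unique. Indeed, the right side divided by $K$ falls continuously from $\varepsilon^{-2}>1$ to $0$, and falls strictly once it is below $\varepsilon^{-2}$. It can be found by sorting.

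Option I draws independent mask entries with

$$
p_i=\begin{cases}0&\text{if }Ka_i^2<\varphi(\sqrt r\,a_i),\\ \varphi(\sqrt r\,a_i)&\text{otherwise.}\end{cases}
$$

It keeps the largest coordinates, drops a negligible tail, and samples the rest. Define

$$
N(\varepsilon)=d\,\varphi\!\left(\frac{\sqrt{r/d}}{\varepsilon}\right)\asymp\min\left\{d,\ \frac1\varepsilon\sqrt{\frac{rd}{\log(e+\varepsilon^2d/r)}}\right\}. \tag{2}
$$

Equation (1) and Lemma 1 in the Appendix give

$$
K(g,\varepsilon)\le\min\{2N(\varepsilon),\ \sqrt r\,\|g\|_1/\varepsilon\},\qquad K(\bar g,\varepsilon)=N(\varepsilon). \tag{3}
$$

### 4.3 Option II: the random 2:4 mask

Assume that $4$ divides $d$. Independently in each block of four consecutive parameters, select two uniformly at random. Then $v=2m\odot u$, so this is SSAM at 50% sparsity with the radius doubled. The mask does not depend on the gradient.

### 4.4 Theoretical analysis

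Fix $L>0$ and $1\le r\le d$.

**Assumption 1** (Smoothness). *$\|\nabla^2f(x)\|\le L$ for all $x$.*

**Assumption 2** (Effective rank). *$\|\nabla^2f(x)\|_*\le rL$ for all $x$.*

Let $\mathcal F$ be the class of $C^2$ functions satisfying both. The eigenvalues may have either sign, and the eigenvectors may vary with $x$.

As an example, take a smooth fully connected network with $n$ neurons in total. Its gradient on one sample is a function of $n$ activations and $n$ backpropagated errors, so its per-sample Hessian has rank at most $2n$. Wherever the per-sample Hessians have norm at most $L$, the two bounds hold with $r\le2n$ for every batch size. For fixed depth and equal widths, $n=O(\sqrt d)$.

**Theorem 1** (Stability under random masking). *Let $f\in\mathcal F$ and let $w,u\in\mathbb R^d$ be arbitrary. Let $v_i=m_iu_i/p_i$ on the support of $u$ and $v_i=0$ elsewhere, with independent $m_i\sim\mathrm{Bernoulli}(p_i)$ and $p_i>0$. Suppose*

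$$
\frac{u_i^2}{p_i^2\log(e/p_i)}\le\sigma^2\quad\text{whenever }p_i<1.
$$

*Then*

$$
|\mathbb Ef(w+v)-f(w+u)|\le7rL\sigma^2,\qquad \mathbb E\operatorname{err}(v)^2\le126\,rL^2\sigma^2. \tag{4}
$$

*Both bounds also hold for Option II, with $\sigma^2=5\|u\|_\infty^2$.*

For the uniform direction, a random 2:4 mask has error $O(L\rho\sqrt{r/d})$, although $\|v-u\|=\rho$. No perturbation of 50% sparsity can guarantee a smaller order (Remark 2).

We next compare Algorithm 1 with every possible sparse method. For a unit vector $g$, let $k(g,\varepsilon)$ be the least integer $k$ with the following property:

> For every $f\in\mathcal F$ and every $w$ at which the SAM direction is $g$, some $k$-sparse $v$ satisfies $\operatorname{err}(v)\le\varepsilon L\rho$.

Here $v$ may depend on all of $f$ and may have any norm. A lower bound on $k(g,\varepsilon)$ therefore applies to Fisher masks, dynamic masks, Hessian-based masks and multi-step adversaries. Define $k_{\rm cvx}(g,\varepsilon)$ in the same way using only convex $f\in\mathcal F$.

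**Theorem 2** (Optimal sparsity for every gradient). *There is an absolute constant $c>0$ such that the following holds for every unit vector $g$ and every $\varepsilon\in(0,1)$, with $K=K(g,\varepsilon)$.*

1. *For every $f\in\mathcal F$, Option I has $\mathbb E\|v\|_0\le K$ and $\mathbb E\operatorname{err}(v)^2\le(13\varepsilon L\rho)^2$. In particular, $k(g,19\varepsilon)\le2K$.*
2. *$k(g,c\varepsilon)>K/32$.*

**Theorem 3** (The square-root law). *There is an absolute constant $\varepsilon_0>0$ such that, for all $1\le r\le d$ and $0<\varepsilon\le\varepsilon_0$,*

$$
\max_gk(g,\varepsilon)\asymp N(\varepsilon),\qquad \max_gk_{\rm cvx}(g,\varepsilon)\asymp N(\sqrt\varepsilon).
$$

At a fixed accuracy, a vanishing fraction of the parameters suffices exactly when $r=o(d)$. Even for convex losses with $r=1$, the number required is of order $\sqrt{d/\log d}$. All proofs are in the **Appendix**.

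## 5 Consequences for Training

**Above the threshold.** Fix batch losses $f_0,\dots,f_{T-1}\in\mathcal F$. Let $w_t$ be the SAM iterates and $g_t$ their directions. Let $\tilde w_t$ be the iterates of Algorithm 1 from the same initial point.

**Theorem 4.** *Suppose $\|\nabla f_t(w_t)\|\ge G>0$ for $t<T$, and put $L'=L(1+4L\rho/G)$. Then*

$$
\mathbb E\|\tilde w_T-w_T\|\le\beta\cdot L\rho\,\eta T\,e^{L'\eta T}.
$$

*For Option I with a fresh mask at each step, $\beta=13\varepsilon$. For Option II with one mask drawn before training and never changed, $\beta=26\sqrt r\max_t\|g_t\|_\infty$.*

The corresponding bound for SGD has $\beta=1$.

**Below the threshold.** The loss of accuracy can change which minimum is selected. Write

$$
R_\rho(w)=\max_{\|z\|\le\rho}f(w+z)-f(w)
$$

for the sharpness in the SAM objective. A *$k$-sparse ascent method* is any iteration $w_{t+1}=w_t-\eta\nabla f(w_t+v_t)$ with $\|v_t\|_0\le k$ and $\langle v_t,\nabla f(w_t)\rangle\ge0$. This includes SSAM with any mask rule and any radius schedule.

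**Theorem 5.** *There is an absolute constant $c'>0$ with the following property. Let $1\le k\le N(1/2)/32$ and $0<\gamma\le1/8$. There are a loss on $\mathbb R^{d+1}$ satisfying Assumptions 1 and 2 and a segment of initial points such that, for each $0<\eta\le1/L$:*

1. *SAM satisfies $\limsup_tR_\rho(w_t)\le2\gamma L\rho^2$ from all but countably many of these points.*
2. *Every $k$-sparse ascent method satisfies $R_\rho(w_t)\ge c'L\rho^2$ for all $t$, from every one of these points.*

Since $\gamma$ is arbitrary, the ratio between the two sharpness values is unbounded.

## 6 Conclusion

For losses of effective rank $r$, reproducing SAM at a fixed accuracy takes about $\sqrt{rd/\log(e+d/r)}$ perturbed parameters in the worst case. Equation (1) gives the number for each particular gradient. A rescaled random mask attains these numbers, and full knowledge of the loss improves the worst-case guarantee only by constants.

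## Appendix A: Missing Proofs

We begin with the properties of $\varphi$. The definition of $N(\varepsilon)$ in (2) is used for all $\varepsilon>0$.

**Lemma 1.**

*(a) $\varphi$ is nondecreasing, $\varphi(t)/t^2$ is nonincreasing, and $\varphi(t)/t$ is nondecreasing on $(0,1]$. In particular, $N(\varepsilon)\le N(\varepsilon/\lambda)\le\lambda^2N(\varepsilon)$ for $\lambda\ge1$.*

*(b) $\min\{1,t^2\}\le\varphi(t)\le t$, and the estimate in (2) holds.*

*(c) If $0<p\le\varphi(t)$, then $p^2\log(e/p)\le t^2$. Equality holds if $p=\varphi(t)<1$.*

*(d) If $\|g\|\le1$, then $\sum_i\varphi(\sqrt r|g_i|/\varepsilon)\le2N(\varepsilon)$.*

*Proof.* Both $p^2\log(e/p)$ and $p\log(e/p)$ increase to $1$ on $(0,1]$. For $0<t\le1$ and $p=\varphi(t)$,

$$
\frac pt=\frac1{\sqrt{\log(e/p)}},\qquad \frac p{t^2}=\frac1{p\log(e/p)}.
$$

This proves (a), (c) and the inequalities in (b). These inequalities give $\log(e/t)\le\log(e/p)\le2\log(e/t)$, which proves (2).

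By (a), $\varphi(t)\le\varphi(t_0)(1+t^2/t_0^2)$ for all $t\ge0$ and $t_0>0$. Summing with $t_0=\sqrt{r/d}/\varepsilon$ proves (d). ∎

### A.1 Proof of Theorem 1

Say that a bounded real random variable $Y$ has *Stein bound* $\kappa$ if

$$
|\mathbb E[Y\psi(Y)]|\le\kappa\,\mathbb E|\psi'(Y)|\qquad\text{for all }\psi\in C^1(\mathbb R).
$$

A two-valued variable has no finite Stein bound. We add a small amount of auxiliary noise, which appears only in the proof.

**Lemma 2.** *Let $\zeta=A(m-p)$, where $A>0$ and $m\sim\mathrm{Bernoulli}(p)$ with $0<p<1$. Put $\ell=\log(e/p)$ and $\kappa=9A^2/(2\ell)$. There is a variable $Z$, independent of $\zeta$ and with $|Z|\le3A$, such that $Z$ has Stein bound $\kappa$ and $\zeta+Z$ has Stein bound $2\kappa$.*

*Proof.* Give $Z$ the density $q(z)\propto(9A^2-z^2)_+^{\ell}$. Direct integration gives

$$
\int_z^\infty tq(t)\,dt=\frac{(9A^2-z^2)_+}{2(\ell+1)}\,q(z)\le\kappa q(z). \tag{5}
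$$

Integration by parts shows that $Z$ has Stein bound $\kappa$. Conditioning on $\zeta$ then gives

$$
|\mathbb E[Z\psi(\zeta+Z)]|\le\kappa\,\mathbb E|\psi'(\zeta+Z)|.
$$

For the other term, let $Q(y)=\mathbb P(y-A<Z<y)$. Then

$$
\mathbb E[\zeta\psi(\zeta+Z)]=Ap(1-p)\int\psi'(y-Ap)\,Q(y)\,dy.
$$

The density of $Am+Z$ is $(1-p)q(y)+pq(y-A)$. It therefore suffices to prove

$$
Ap(1-p)Q(y)\le\kappa\,[(1-p)q(y)+pq(y-A)]. \tag{6}
$$

By (5), $\mathbb P(Z>z)\le\kappa q(z)/A$ for $z\ge A$. Thus $Q(y)\le\kappa q(y-A)/A$ for $y\ge2A$. By symmetry, $Q(y)\le\kappa q(y)/A$ for $y\le-A$. This proves (6) in both ranges.

For $-A<y<2A$, we have $Q(y)\le Aq(0)\le A(9/5)^\ell q(y)$. Moreover,

$$
p(9/5)^\ell\le e^{1-0.4\ell}\le2.5/\ell.
$$

Hence $Ap(1-p)Q(y)\le\kappa(1-p)q(y)$, which completes (6). ∎

**Lemma 3.** *Let $F\in C^2(\mathbb R^d)$ satisfy $\|\nabla^2F\|_*\le\tau$ everywhere. Let $b_j$ be orthonormal vectors. Let $\zeta_j=A_j(m_j-p_j)$ be independent variables as in Lemma 2, with $A_j^2/\log(e/p_j)\le\sigma^2$. Then, for every $x$,*

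$$
\Big|\mathbb EF\Big(x+\sum_j\zeta_jb_j\Big)-F(x)\Big|\le7\tau\sigma^2.
$$

*Proof.* First let $Y_j$ be independent with Stein bound $\kappa$, and put $Y=\sum_jY_jb_j$. For $s\in[0,1]$, apply the Stein bound to each $Y_j$ with the others fixed:

$$
\begin{aligned}
\Big|\frac d{ds}\mathbb EF(x+sY)\Big|
&=\Big|\sum_j\mathbb E\big[Y_j\langle b_j,\nabla F(x+sY)\rangle\big]\Big|\\
&\le\kappa s\,\mathbb E\sum_j|b_j^\top\nabla^2F(x+sY)b_j|\le\kappa s\tau.
\end{aligned}
$$

Hence $|\mathbb EF(x+Y)-F(x)|\le\kappa\tau/2$ for every $x$.

Now take independent $Z_j$ from Lemma 2. Apply this estimate to $Y_j=\zeta_j+Z_j$ at $x$, with $\kappa=9\sigma^2$. Apply it also to $Y_j=Z_j$ at $x+\sum_j\zeta_jb_j$, conditionally on $\zeta$, with $\kappa=9\sigma^2/2$. The triangle inequality gives the bound $27\tau\sigma^2/4$. ∎

We cannot apply Lemma 3 to the squared gradient error, because its Hessian involves third derivatives of $f$. An envelope of $f$ serves as a substitute.

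**Lemma 4.** *For $f\in\mathcal F$ and $x_0\in\mathbb R^d$, there is $\Phi\in C^2(\mathbb R^d)$ with*

$$
\Phi(x_0)=0,\qquad \Phi(x)\ge\frac{\|\nabla f(x)-\nabla f(x_0)\|^2}{6L},\qquad \|\nabla^2\Phi(x)\|_*\le3rL.
$$

*Proof.* Put $\bar f(x)=f(x)-\langle\nabla f(x_0),x\rangle$ and

$$
M(x)=\max_y\{\bar f(x+y)-L\|y\|^2\},\qquad \Phi=M-\bar f.
$$

The objective is $L$-strongly concave in $y$. Its maximizer $y(x)$ is the unique solution of $\nabla\bar f(x+y)=2Ly$, and is $C^1$ by the implicit function theorem. Since $y(x_0)=0$, we have $\Phi(x_0)=0$. Smoothness gives

$$
\Phi(x)\ge\max_y\Big\{\langle\nabla\bar f(x),y\rangle-\frac{3L}2\|y\|^2\Big\}=\frac{\|\nabla\bar f(x)\|^2}{6L}.
$$

Finally, $\nabla M(x)=2Ly(x)$. With $H=\nabla^2f(x+y(x))$, differentiation gives $\nabla^2M(x)=2L(2LI-H)^{-1}H$. This has nuclear norm at most $2rL$, and subtracting $\nabla^2f(x)$ adds at most $rL$. ∎

*Proof of Theorem 1.* We have $v_i-u_i=(u_i/p_i)(m_i-p_i)$. So $v-u$ has the form in Lemma 3, with signed coordinate vectors and $A_i=|u_i|/p_i$. Coordinates with $p_i=1$ or $u_i=0$ contribute nothing.

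Applying Lemma 3 to $f$ at $x_0=w+u$ gives the first bound. Applying it to $\Phi$ gives

$$
\mathbb E\operatorname{err}(v)^2\le6L\,\mathbb E\Phi(w+v)\le6L\cdot7\cdot3rL\sigma^2=126\,rL^2\sigma^2.
$$

To generate Option II, split each block into two pairs uniformly at random, and select one member of each pair by a fair coin. Condition on the pairs. On a pair $\{i,j\}$, the vector $v-u$ equals $\pm(u_i,-u_j)$. Different pairs have disjoint supports and independent signs. Lemma 3 applies with $p=1/2$ and $A^2\le8\|u\|_\infty^2$, and $8/\log(2e)<5$. ∎

**Remark 1** (Local assumptions). For independent masks, Lemma 3 uses the Hessian only on the box $|x_i-w_i-u_i|\le4|u_i|/p_i$. Suppose the assumptions hold only within distance $\rho$ of this box, and $0<\sqrt r\sigma\le\rho$.

In Lemma 4, replace $L\|y\|^2$ by the barrier $\Omega(y)=-L\rho^2\log(1-\|y\|^2/\rho^2)$. Since $\nabla^2\Omega\succeq2LI$, the matrix $\nabla^2M=H+H(\nabla^2\Omega-H)^{-1}H$ still has nuclear norm at most $2rL$. Also, $\Phi\ge s\|\nabla\bar f\|-2Ls^2$ for $0<s\le\rho/2$. Taking $s=\sqrt r\sigma/2$ gives $\mathbb E\operatorname{err}(v)\le43\sqrt rL\sigma$.

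### A.2 Proof of Theorem 2

Throughout this subsection, $\delta=\varepsilon\rho$, so that $a_i=|u_i|/\delta$.

*Proof of part 1.* Equation (1) gives $\sum_ip_i\le K$. Let $J$ be the set of dropped coordinates. The same equation gives $K\sum_{i\in J}a_i^2\le K$, so $\|u_J\|\le\delta$. Dropping these coordinates changes the gradient by at most $L\delta$.

On the remaining coordinates, Lemma 1(c) lets us apply Theorem 1 with $\sigma=\delta/\sqrt r$. The root mean square error is at most $(1+\sqrt{126})L\delta<13L\delta$.

By Markov's inequality, each of the events $\|v\|_0>2K$ and $\operatorname{err}(v)>19L\delta$ has probability less than $1/2$. Some outcome avoids both. ∎

For the lower bound, we separate $u$ from all sparse vectors by a function whose Hessian has small nuclear norm.

**Lemma 5.** *Suppose $K=K(g,\varepsilon)\ge32$, and let $k=\lfloor K/32\rfloor$. There is a smooth concave $h:\mathbb R^d\to\mathbb R$ such that:*

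*(a) $h(\lambda u+v)\le\max\{\lambda,0\}$ for all $\lambda\in\mathbb R$ and all $k$-sparse $v$;*

*(b) $h(\lambda u)\ge\lambda-1/4$ for $0\le\lambda\le9/8$;*

*(c) $\|\nabla h\|\le1/\delta$, $\ \|\nabla^2h\|\le1/\delta^2$ and $\|\nabla^2h\|_*\le r/\delta^2$ everywhere;*

*(d) $\|\nabla h\|\ge1/(2\rho)$ everywhere.*

*Proof.* All sums run over the support $I$ of $u$. Put

$$
\pi_i=\min\{\varphi(\sqrt r\,a_i),Ka_i^2\},\qquad \ell_i=\log(e/\pi_i),\qquad r'=\min\{r,K\}.
$$

Then $\sum_i\pi_i=K$ and $0<\pi_i\le1$, so $|I|\ge K>k$.

We have $\pi_i\le\varphi(\sqrt{r'}a_i)$. This is immediate if $r'=r$. If $r'=K$, it follows from $\pi_i\le\min\{1,Ka_i^2\}$ and Lemma 1(b). Lemma 1(c) now gives

$$
\ell_i\pi_i^2/u_i^2\le r'/\delta^2. \tag{7}
$$

Write $z_i=\pi_ix_i/u_i$, and define

$$
S(x)=\min_{s\in\mathbb R}\Big\{ks+\sum_i\frac1{\ell_i}\log\big(1+e^{\ell_i(z_i-s)}\big)\Big\},\qquad h(x)=\frac1K\Big(\sum_iz_i-S(x)\Big).
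$$

The function $S$ is a smoothed sum of the $k$ largest $z_i$.

Put $\omega_i=(1+e^{-\ell_i(z_i-s)})^{-1}\in(0,1)$. The derivative of the objective in $s$ is $k-\sum_i\omega_i$. It increases from $k-|I|<0$ to $k>0$, with positive derivative. The minimizer is therefore unique and smooth in $x$, and it satisfies $\sum_i\omega_i=k$.

In the variables $z$, implicit differentiation gives

$$
\nabla_zS=\omega,\qquad \nabla_z^2S=D-\frac{D\mathbf 1\mathbf 1^\top D}{\mathbf 1^\top D\mathbf 1},\qquad D=\operatorname{diag}\big(\ell_i\omega_i(1-\omega_i)\big).
$$

This Hessian lies between $0$ and $D$. By (7),

$$
0\preceq-\nabla^2h\preceq\frac{r'}{K\delta^2}\operatorname{diag}(\omega).
$$

This proves concavity. It also proves both Hessian bounds in (c), since $r'\le K$ and $r'\sum_i\omega_i\le rK$.

Next, $\partial_ih=(1-\omega_i)\pi_i/(Ku_i)$. Using $\pi_i\le Ku_i^2/\delta^2$ and $\pi_i\le1$, we obtain

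$$
\|\nabla h\|^2\le\frac1{K^2}\sum_i\frac{\pi_i^2}{u_i^2}\le\frac1{\delta^2},\qquad \langle\nabla h,u\rangle\ge1-\frac kK\ge\frac12.
$$

This completes (c) and proves (d).

For any $J\subseteq I$ with $|J|=k$, the objective defining $S$ is at least $ks+\sum_{i\in J}(z_i-s)$. Hence $Kh(x)\le\sum_{i\notin J}z_i$. For $x=\lambda u+v$, choose $J$ to contain $I\cap\operatorname{supp}v$. The right side is then $\lambda\sum_{i\notin J}\pi_i$, which proves (a).

For (b), take $s=4$. Since $\ell_i\ge1$ and $\ell_i\pi_i\le1$,

$$
S(\lambda u)\le4k+\sum_ie^{\ell_i(\lambda\pi_i-4)}\le4k+e^{9/8-4}\sum_i\pi_i^4\le K/4.
$$

As $\sum_iz_i=\lambda K$ at this point, (b) follows. ∎

We will use the following consequence of (c). Let $\Psi\in C^2(\mathbb R^2)$ have first and second derivatives bounded by an absolute constant, and let $t(x)$ be affine with $\|\nabla t\|\le1/\delta$. The Hessian of $F=\delta^2\Psi(h,t)$ is $\delta^2(\partial_1\Psi)\nabla^2h$ plus a matrix of rank at most two and bounded norm. So, for an absolute constant $C$,

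$$
\|\nabla^2F\|\le C,\qquad \|\nabla^2F\|_*\le Cr. \tag{8}
$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

*Proof of part 2.* If $K<32$, it suffices to rule out $v=0$. The convex loss $\langle g,x\rangle+\frac L2\langle g,x\rangle^2$ at $w=0$ does so for any $c\le1$, since $\operatorname{err}(0)=L\rho$.

If $K\ge32$, take $h$ and $k$ from Lemma 5. Set $w=0$ and

$$
f(x)=\langle g,x\rangle+c_1L\delta^2\,\chi(h(x))\,\sin\frac{\langle g,x-u\rangle}{\delta}. \tag{9}
$$

By (8), $f\in\mathcal F$ for a small absolute constant $c_1\in(0,1]$.

By Lemma 5(a), the second term vanishes near every $k$-sparse $v$. Thus $\nabla f(v)=g$ for all such $v$. In particular, the SAM direction at $0$ is $g$.

By Lemma 5(b), $\chi(h)=1$ near $u$, so $\nabla f(u)=g+c_1L\delta g$. Every $k$-sparse $v$ therefore has error exactly $c_1\varepsilon L\rho$. Taking $c=c_1/2$ gives $k(g,c\varepsilon)\ge k+1>K/32$. ∎

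**Remark 2** (Optimality at 50% sparsity). For $g=\bar g$, use (9) with

$$
h(x)=-\frac1d\sum_i\cos(\pi x_i/u_i),\qquad \delta=\frac\rho\pi\sqrt{r/d}.
$$

This $h$ satisfies the bounds of Lemma 5(c). It is nonpositive on $(d/2)$-sparse vectors, and $h(u)=1$. Every $(d/2)$-sparse perturbation thus has error $(c_1/\pi)L\rho\sqrt{r/d}$.

### A.3 Proof of Theorem 3

**Nonconvex losses.** For $\varepsilon<c$, Theorem 2 and (3) give

$$
N(\varepsilon/c)/32\le\max_gk(g,\varepsilon)\le4N(\varepsilon/19).
$$

Both sides are of order $N(\varepsilon)$ by Lemma 1(a).

**Convex lower bound.** Fix $\theta\in(0,1)$ with $N(\theta)\ge32$. Apply Lemma 5 to $\bar g$ with $\theta$ in place of $\varepsilon$, so that $\delta=\theta\rho$. Let $\psi$ be a primitive of $\chi-1$. It is convex and nonincreasing, so $\psi\circ h$ is convex. Put

$$
f(x)=\langle b,x\rangle+c_2L\delta^2\psi(h(x)),
$$

with $b$ chosen so that $\nabla f(0)=\bar g$. By (8), $f\in\mathcal F$ for a small absolute constant $c_2>0$.

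We have $\psi'(h(u))=0$, while $\psi'(h(v))=-1$ whenever $\|v\|_0\le N(\theta)/32$. By Lemma 5(d), every such $v$ has

$$
\operatorname{err}(v)=c_2L\delta^2\|\nabla h(v)\|\ge c_2\theta^2L\rho/2.
$$

Choose $\theta=2\sqrt{\varepsilon/c_2}$, which is less than $1$ for small $\varepsilon$. Then $k_{\rm cvx}(\bar g,\varepsilon)>N(\theta)/32\asymp N(\sqrt\varepsilon)$. If $N(\theta)<32$, the quadratic in A.2 gives the same conclusion.

**Convex upper bound.** We repeatedly halve the distance to a target point, moving the target so that its gradient changes little.

**Lemma 6.** *Let $f\in\mathcal F$ be convex, let $R,\theta>0$, and suppose $\|x-b\|\le R$. There are $v$ and $x'$ with*

$$
\|v\|_0\le4N(\theta),\qquad \|x'-(b+v)\|\le R/2,\qquad \|\nabla f(x')-\nabla f(x)\|\le56\theta^2LR.
$$

*Proof.* The function $B(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ is nonnegative and belongs to $\mathcal F$. Sparsify $x-b$ with probabilities $p_i=\varphi(\sqrt r|x_i-b_i|/(\theta R))$. Lemma 1(d) and Theorem 1 give

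$$
\mathbb E\|v\|_0\le2N(\theta),\qquad \mathbb EB(b+v)\le7\theta^2LR^2.
$$

By Markov's inequality, some $v$ satisfies both $\|v\|_0\le4N(\theta)$ and $B(b+v)\le14\theta^2LR^2$.

Put $\mu=112\theta^2L$, and let $x'$ minimize $B(y)+\frac\mu2\|y-b-v\|^2$. Comparison with $y=b+v$ gives $\|x'-b-v\|\le R/2$. The optimality condition gives $\|\nabla B(x')\|\le\mu R/2$. ∎

Set $\theta_0=\sqrt\varepsilon/16$. If $\theta_0\le\sqrt{r/d}$, then $N(\theta_0)=d$ and we take $v=u$.

Otherwise start from $b_0=w$ and $x_0=w+u$. At step $j$, apply Lemma 6 with $R_j=2^{-j}\rho$ and $\theta_j=(5/4)^j\theta_0$. This produces $v_j$ and $x_{j+1}$, and we set $b_{j+1}=b_j+v_j$.

Lemma 1(a) gives $N(\theta_j)\le(4/5)^jN(\theta_0)$. Hence only finitely many $v_j$ are nonzero, and $v=\sum_jv_j$ has $\|v\|_0\le20N(\theta_0)$. Since $x_j\to w+v$,

$$
\operatorname{err}(v)\le56\theta_0^2L\rho\sum_{j\ge0}(25/32)^j=256\theta_0^2L\rho=\varepsilon L\rho.
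$$

Thus $k_{\rm cvx}(g,\varepsilon)\le20N(\sqrt\varepsilon/16)\asymp N(\sqrt\varepsilon)$. ∎

### A.4 Proof of Theorem 4

Let $u_t(x)$ be the SAM perturbation of $f_t$ at $x$, and put $\Delta_t=\|\tilde w_t-w_t\|$. The inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$ also holds when $a=0$ and $a/\|a\|$ is read as $0$. It gives

$$
\|u_t(\tilde w_t)-u_t(w_t)\|\le2L\rho\Delta_t/G.
$$

For Option I, compare both update gradients with $\nabla f_t(\tilde w_t+u_t(\tilde w_t))$. The sparse one differs from it by at most $13\varepsilon L\rho$ in conditional expectation, by Theorem 2. The dense one differs from it by at most $L'\Delta_t$.

For Option II, compare both with $\nabla f_t(w_t+2m\odot u_t(w_t))$. The sparse one differs from it by at most $L'\Delta_t$. The dense iterate $w_t$ does not depend on $m$, so Theorem 1 bounds the other expected difference by $\sqrt{630\,r}\,\|g_t\|_\infty L\rho\le\beta L\rho$.

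In both cases,

$$
\mathbb E\Delta_{t+1}\le(1+\eta L')\,\mathbb E\Delta_t+\eta\beta L\rho.
$$

Iterating from $\Delta_0=0$ proves the theorem. ∎

### A.5 Proof of Theorem 5

Take $h$ from Lemma 5 with $g=\bar g$, $u=\rho\bar g$ and $\varepsilon=1/2$. Put

$$
\alpha(t)=\frac{t^2}{1+t^2},\qquad P(x)=\chi(h(x))+\chi(h(-x)).
$$

For $(x,y)\in\mathbb R^d\times\mathbb R$, define

$$
f(x,y)=\gamma L\rho\sqrt{\rho^2+\langle\bar g,x\rangle^2}+c_3L\rho^2\,\alpha(\gamma y/\rho)\,P(x).
$$

The Hessian of the first term has rank one and norm at most $L/8$. By (8), both assumptions hold for a small absolute constant $c_3\in(0,1]$. The initial points are $(\lambda u,\rho/\gamma)$ with $|\lambda|\le1/8$.

Lemma 5(a) and (b) give two facts.

- $P=0$ near $\lambda u+v$ whenever $|\lambda|\le1/8$ and $v$ is $k$-sparse.
- $P=1$ near $\lambda u$ whenever $1\le|\lambda|\le9/8$.

In particular, all points $(0,y)$ are global minima. For $|\lambda|\le1/8$, the gradient at $(\lambda u,y)$ is $\gamma L\rho\,\lambda(1+\lambda^2)^{-1/2}(\bar g,0)$.

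**Sparse methods.** Suppose the current point is $(\lambda u,y)$ with $|\lambda|\le1/8$, and the perturbation is $(v_x,v_y)$. By the first fact, the second term of $f$ contributes no gradient. Thus $y$ is unchanged, $x$ stays on the line spanned by $u$, and

$$
\lambda\leftarrow\lambda-\eta\gamma L\frac{\lambda'}{\sqrt{1+\lambda'^2}},\qquad \lambda'=\lambda+\frac{\langle\bar g,v_x\rangle}\rho. \tag{10}
$$

The ascent condition gives $\lambda\lambda'\ge0$, and the step is shorter than $1/8$. Hence $|\lambda|\le1/8$ is preserved, and $y=\rho/\gamma$ forever.

Now displace $x$ by $u$ if $\lambda\ge0$, and by $-u$ otherwise. This increases the first term of $f$ and changes $P$ from $0$ to $1$. Therefore $R_\rho\ge c_3L\rho^2\alpha(1)=c_3L\rho^2/2$ at every iterate. We take $c'=c_3/2$.

**SAM.** For $\lambda\ne0$, SAM evaluates the gradient at $(\lambda'u,y)$ with $\lambda'=\lambda+\operatorname{sign}\lambda$. By the second fact, $\lambda$ follows the update in (10) with this $\lambda'$, and stays in $[-1/8,1/8]$.

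This map is strictly increasing on each side of zero, because its derivative is at least $1-\gamma$. So only countably many initial values ever reach $\lambda=0$. From all other values, $s=\gamma y/\rho$ follows

$$
s\leftarrow s\Big(1-\frac{2\eta c_3L\gamma^2}{(1+s^2)^2}\Big)
$$

at every step. Starting from $s=1$, it tends to zero.

The first term of $f$ is $\gamma L\rho$-Lipschitz, and $0\le P\le2$. Hence

$$
R_\rho\le\gamma L\rho^2+2c_3L\rho^2(|s|+\gamma)^2.
$$

The limit of the right side is at most $2\gamma L\rho^2$. ∎

### A.6 Proofs of Propositions 1 and 2

*Proposition 1.* The Hessian has constant rank $r$ near $x_0=w+u$. By the constant rank theorem, $\nabla f$ maps a neighborhood of $x_0$ onto an $r$-dimensional manifold $\Sigma$. Its level set through $x_0$ is locally a manifold of dimension $d-r$.

At each point $x$ of this local level set, the tangent space is $\ker\nabla^2f(x)$. Since the Hessian is symmetric, this equals the fixed space $V=(T_{\nabla f(x_0)}\Sigma)^\perp$. So $\nabla f$ is constant on an open subset of $x_0+V$, and by analyticity on all of $x_0+V$.

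The quotient $\mathbb R^d/V$ has a basis consisting of the images of $r$ coordinate vectors. Hence $u+V$ contains an $r$-sparse vector. ∎

*Proposition 2.* On $f_s$, the error is $L|\langle s,u-v\rangle|$. For the first rule, take $s=\bar g$.

The information available to the second rule is the same for all $s$, so its output $v$ does not depend on $s$. Choose the signs of $s$ to agree with those of $u-v$. The error is then $L\|u-v\|_1/\sqrt d\ge(1-k/d)L\rho$. ∎

## Appendix B: Limitations

The results concern fidelity to SAM and the sharpness of the iterates. We make no claim about test accuracy or wall-clock time, and we report no experiments.

The lower bounds are worst-case over $\mathcal F$, so a particular architecture may permit sparser perturbations. The losses must be twice differentiable, which excludes unsmoothed ReLU networks. Option I reads the full gradient and needs an upper bound on $r$. The improved convex upper bound uses knowledge of $f$, and we do not claim that Algorithm 1 attains it. Theorem 4 has the usual exponential dependence on the time horizon. The numerical constants have not been optimized.
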